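# The True Computational Trade-Off of Cold-Started Inexact Proximal Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study proximal-gradient methods in which the proximity operator is replaced by a prescribed number of iterations of a dual solver, restarted from zero at each call. Existing strategies for choosing these numbers optimize a bound that treats the inner errors as adversarial. We ask which strategy is optimal for the algorithm itself, and we determine its worst-case cost up to constant factors. With a basic inner solver, accuracy $\rho$ requires $\Theta(\rho^{-2})$ inner iterations, whether or not the outer loop is accelerated. With an accelerated inner solver, it requires $\Theta(\rho^{-3/2})$ inner iterations for the basic outer loop and $\Theta(\rho^{-5/4})$ for the accelerated one. In these last two cases, constant strategies are polynomially suboptimal. The main tool is a construction showing that, from two inner iterations on, the truncation error can imitate any sufficiently small and smooth vector field.

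## 1 Introduction

Total variation, graph penalties and many structured sparsity models lead to problems of the form

$$\min_x f(x):=g(x)+h(x),\qquad h(x)=\phi(Bx),\tag{1}$$

where $g$ is smooth and convex, $\phi$ is convex and $B$ is linear. The proximity operator of $h$ is rarely explicit, even when that of $\phi$ is. It is usually approximated by running a second proximal-gradient method on a dual problem [3, 5], and one must then decide how long each inner loop should be.

Machart, Anthoine and Baldassarre [10] cast this decision as an optimization problem. They minimize the total cost under the constraint that the error bound of Schmidt, Le Roux and Bach [15] is at most $\rho$. They recommend a constant number of inner iterations, and warn that their guarantee deteriorates if the outer loop runs longer than planned. They also point out that a strategy which is optimal for a bound need not be optimal for the error.

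There is a specific reason to doubt such bounds. They allow a new, adversarial error at each step, whereas a cold-started solver applies one deterministic map again and again. With a single inner iteration, that map is itself a proximity operator, and nothing accumulates. This suggests the question studied here. *Do the errors of the real inner solver accumulate, and what is the optimal trade-off when the bound is replaced by the true worst-case error?*

Earlier work gives upper bounds on this cost. Villa, Salzo, Baldassarre and Verri [19] count inner iterations through the duality gap. For the accelerated dual solver, whose gap is $O(1/l)$ after $l$ steps, their analysis gives $O(\rho^{-2-\varepsilon})$ inner iterations. Van Dessel and Glineur [18] optimize inexactness schedules for a general family of bounds. Li and Wang [9] obtain $O(\rho^{-1/2}\log(1/\rho))$ for conic polyhedral $\phi$, with constants that depend on a quadratic growth condition.

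The known worst-case results concern other models. Error accumulation is unavoidable for fast methods facing an adversarial oracle [6], and the framework of [1] likewise allows every error that meets a given criterion. For general first-order methods, the complexity of (1) is of order $\rho^{-1}$ [8, 13]. For the nested accelerated algorithm, non-convergence was observed numerically in [3] (see the discussion in [4]), but we know of no lower bound on its cost beyond $\rho^{-1}$.

Section 2 describes the algorithm and Section 3 states the problem. Section 4 gives matching upper and lower bounds, over all strategies fixed in advance, in the four scenarios obtained by accelerating each loop or not. Complete proofs are in the appendix.

## 2 Setting

### 2.1 The Two Nested Loops

An *instance* consists of:

- a convex function $g:\mathbb R^n\to\mathbb R$ with 1-Lipschitz gradient;
- a convex 1-Lipschitz function $\phi:\mathbb R^m\to\mathbb R$ and a matrix $B$ with $\|B\|\le1$;
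- a point $x_0$ within distance 1 of a minimizer $x^*$ of (1).

The dimensions are arbitrary. We write $f^*=f(x^*)$. The domain of the conjugate $\phi^*$ lies in the unit ball.

Each loop uses one of two momentum rules. The *basic* rule is $\beta_j=0$. The *accelerated* rule is $\beta_0=0$ and $\beta_j=\frac{j-1}{j+2}$ for $j\ge1$.

A *strategy* is a list $\mathbf l=(l_1,\dots,l_k)$ of positive integers. Starting from $y_0=x_0$, the outer loop computes

$$z_i=y_{i-1}-\nabla g(y_{i-1}),\qquad x_i=T_{l_i}(z_i),\qquad y_i=x_i+\beta_i(x_i-x_{i-1}).\tag{2}$$

The map $T_l(z)=z-B^\top u^l$ approximates $\operatorname{prox}_h(z)$. It is computed by the inner loop, which starts from $u^0=\tilde u^0=0$:

$$u^j=\operatorname{prox}_{\phi^*}\!\big(\tilde u^{j-1}+B(z-B^\top\tilde u^{j-1})\big),\qquad \tilde u^j=u^j+\beta_j(u^j-u^{j-1}).\tag{3}$$

The basic inner solver is the one used in the experiments of [10]. Accelerating both loops gives the FISTA/FGP scheme of [3], up to the choice of momentum coefficients.

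### 2.2 Convergence Rates

The inner loop is the proximal-gradient method for the dual objective

$$\Psi_z(u)=\tfrac12\|z-B^\top u\|^2+\phi^*(u).$$

Its minimizers have norm at most 1, so the standard rates [2, 17] read

$$\Psi_z(u^l)-\min\Psi_z\le\frac1{2l}\ \ \text{(basic)},\qquad \Psi_z(u^l)-\min\Psi_z\le\frac2{(l+1)^2}\ \ \text{(accelerated)}.\tag{4}$$

We set $\alpha=1$ for the basic inner solver and $\alpha=2$ for the accelerated one. Both bounds are at most $2/l^\alpha$.

## 3 Defining the Problem

### 3.1 The Worst-Case Error of a Strategy

Taking suprema over all instances, define

$$\mathcal E_{\rm last}(\mathbf l)=\sup\,\big(f(x_k)-f^*\big),\qquad \mathcal E_{\rm best}(\mathbf l)=\sup\,\min_{1\le i\le k}\big(f(x_i)-f^*\big).$$

These are the errors of algorithm (2)–(3) itself. No model of the inner errors is involved.

### 3.2 The Optimal Cost

We keep the cost model of [10], in which an inner iteration costs $C_{\rm in}$ and an outer iteration costs $C_{\rm out}$. For $\mathcal E$ equal to either error, the problem is

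$$C^*(\rho)=\min_{k,\mathbf l}\ C_{\rm in}\sum_{i=1}^k l_i+kC_{\rm out}\qquad\text{s.t. }\mathcal E(\mathbf l)\le\rho.\tag{5}$$

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such factors.

## 4 Results

### 4.1 Optimal Strategies

**Proposition 1 (Optimal cost).** *For $0<\rho\le1$, and for both $\mathcal E_{\rm last}$ and $\mathcal E_{\rm best}$,*

$$C^*(\rho)\asymp C_{\rm in}\,\rho^{-\kappa}+C_{\rm out}\,\rho^{-\kappa_{\rm out}},$$

*with the exponents below. If (5) is restricted to constant strategies, with $\mathcal E=\mathcal E_{\rm best}$, then $\kappa$ is replaced by $\kappa_{\rm const}$.*

| Scenario | $\kappa_{\rm out}$ | $\kappa$ | $\kappa_{\rm const}$ |
|---|---|---|---|
| basic out, basic in | 1 | **2** | 2 |
| basic out, accelerated in | 1 | **3/2** | 2 |
| accelerated out, basic in | 1/2 | **2** | 2 |
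| accelerated out, accelerated in | 1/2 | **5/4** | 3/2 |

*The optimal order is attained with $k\asymp\rho^{-\kappa_{\rm out}}$ and*

$$\begin{aligned}&\text{basic out:}&& l_i=\Big\lceil\big(k^3/(k-i)\big)^{1/(2\alpha)}\Big\rceil\ \ (i<k),&& l_k=k;\\&\text{accelerated out:}&& l_i=\lceil k^{3/\alpha}\rceil\ \ (i<k),&& l_k=k^2.\end{aligned}\tag{6}$$

For comparison, the sublinear error model of [10, Propositions 3 and 5], with the same $\alpha$, gives the exponents $3$, $2$, $5/2$ and $3/2$.

**Proposition 2 (Constant strategies).** *Let $l_1=\dots=l_k=l$. For the basic outer loop, $\mathcal E_{\rm best}\asymp\frac1k+\frac1l$. For the accelerated outer loop,*

$$\mathcal E_{\rm last}\asymp1\quad\text{if }l=1,\qquad\qquad \mathcal E_{\rm last}\asymp\frac1{k^2}+\frac{k}{l^\alpha}+\frac1l\quad\text{if }l\ge2.$$

### 4.2 The Underlying Bounds

Both propositions rest on the next three. The first shows that only the dual suboptimality (4) propagates through the outer loop. The duality gap, which can be much larger, is paid once.

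**Proposition 3 (Upper bounds).** *For every strategy,*

$$\begin{aligned}\mathcal E_{\rm last}&\le\frac1{2k}+\sum_{i<k}\frac{2}{(k-i)\,l_i^\alpha}+\frac8{l_k}&&\text{(basic out)},\\ \mathcal E_{\rm last}&\le\frac{C}{k^2}\Big(1+\sum_{i\le k}\frac{i^2}{l_i^\alpha}\Big)+\frac6{l_k}&&\text{(accelerated out)}.\end{aligned}$$

The second shows that the truncation error can be prescribed without changing the objective.

**Proposition 4 (Prescribing the truncation error).** *Let $e:\mathbb R^n\to[-\frac12,\frac12]^n$ be $C^2$ with bounded first and second derivatives. There is $\gamma_*>0$, depending only on $e$, with the following property. Fix an inner solver, an integer $l_0\ge2$ and $\omega\in(0,1]$, and put*

$$q=\frac1{64(2l_0)^\alpha},\qquad s=\frac{\sqrt q}{\omega}.$$

*There are numbers $\gamma_l\in[0,1]$, with $\gamma_l\ge\gamma_*$ for $l_0\le l\le2l_0$, and a sequence of pairs $(\phi,B)$ as in Section 2.1, such that:*

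1. *Every pair gives the same function $h=\phi\circ B$, and $h(x)=\frac{\omega^2}2\|x\|^2$ when $\omega^2\|x\|\le\frac12$.*
2. *For every $l$, along the sequence and uniformly on $\{\omega^2\|z\|\le\frac12\}$,*

$$T_l(z)\longrightarrow\frac{z+\omega^2\gamma_l\,s\,e(z/s)}{1+\omega^2}.\tag{7}$$

The third shows that no allocation of the inner iterations avoids accumulation.

**Proposition 5 (Accumulation).** *Consider the accelerated outer loop. There is a constant $K_0$ such that the following holds for $K\ge K_0$. For every strategy of length at least $2K$ with $l_1+\dots+l_K\le N\le K^4$, some instance satisfies*

$$f(x_j)-f^*\ge c\,\min\big\{1,\ K(K/N)^\alpha\big\}\qquad\text{for all }K\le j\le2K.$$

*If no $l_i$ equals 1, the minimum can be replaced by its second argument, and one can take $n=2$ and $g=0$.*

*Sketch of proof (see the appendix for the details).* Proposition 3 tracks a lower model of $f(x_i)$ instead of $f(x_i)$ itself. Its basic case uses the suffix averaging of Shamir and Zhang [16].

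For Proposition 4, we exhibit a scalar problem with two parameters whose truncation error, viewed as a differential form, has nonnegative curl for every $l$. The parameters are made to circle rapidly as $z$ moves, in the spirit of Nash's twists [11]. Convex deconvolution [7] then produces $\phi$.

For Proposition 5, we take $e$ to be a vortex and show that it pumps angular momentum into the outer loop. The instability of Nesterov's flow under non-conservative forces is established in [12], and angular momentum is used to study that flow in [14]. What is needed here is to generate such a force from a convex problem, at the largest possible order of magnitude and for irregular strategies.

### 4.3 Comments and Interpretation

**Outer acceleration need not save inner work.** With the basic inner solver, both outer loops need $\Theta(\rho^{-2})$ inner iterations. Accumulation cancels the gain from making fewer outer steps.

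**The last inner loop is special.** When both loops are accelerated, a constant strategy needs $l\ge c\rho^{-1}$. Strategy (6) uses only about $\rho^{-3/4}$ iterations per loop, followed by one loop of length about $\rho^{-1}$.

The reason is that the primal error of the accelerated dual solver is of order $1/l$ in the worst case (Lemmas 1 and 2). In particular, the model $\epsilon=A/l^2$ of [10] does not hold for this solver. The gap-based analysis of [19] would approach the exponent $5/4$ only for a different solver, with gap $O(l^{-2})$.

**Running longer does hurt.** For every fixed $l\ge2$, the worst-case error of the accelerated method eventually grows linearly in $k$. For $l=1$ it stays bounded. The warning in [10] therefore describes the algorithm and not only its bound.

### 4.4 On the Scope of the Results

The lower bounds are worst-case statements. The hard instance depends on the horizon and on the strategy, its function $\phi$ is specially built, and the constants are poor. A fixed polyhedral problem can behave much better [9]. Adaptive rules, such as SIP in [10], and warm starts [4] are not covered.

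## 5 Conclusion and future work

We solved the cost minimization problem of [10], up to constants, for the true worst-case error of the cold-started algorithm. Error accumulation is real from two inner iterations on, and the best of the four schemes costs $\Theta(\rho^{-5/4})$. No choice of iteration counts therefore reaches the order $\rho^{-1}$ attained by sliding methods [8]. Two questions remain open: whether the lower bounds hold for $\phi=\lambda\|\cdot\|_1$, and whether adaptive strategies can escape them.

## 6 Appendix

### Preliminaries

For either momentum rule and any sequence $(X_j)$, write $\tilde X_0=X_0$ and $\tilde X_j=X_j+\beta_j(X_j-X_{j-1})$. By induction,

$$X_l=X_0+\sum_{j=1}^lW_{l,j}\,(X_j-\tilde X_{j-1}),\qquad W_{l,j}=\sum_{i=j}^{l}\beta_j\cdots\beta_{i-1},\tag{8}$$

where empty products equal 1. The sums $S_l=\sum_jW_{l,j}$ satisfy $S_0=0$ and $S_j-\tilde S_{j-1}=1$. For $l\ge1$, they equal $l$ (basic) or $(l^2+5l+2)/8$ (accelerated). For the inner rule, this gives $l^\alpha/8\le S_l\le l^\alpha$. For the accelerated rule,

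$$\beta_i\cdots\beta_{j-1}=\frac{i^3-i}{j^3-j}\ge\frac34\Big(\frac ij\Big)^3\qquad(2\le i\le j).\tag{9}$$

Put $\Lambda(x,u)=\langle Bx,u\rangle-\phi^*(u)$, so that $h(x)=\sup_u\Lambda(x,u)$.

**Lemma 1.** *Let $x=T_l(z)$, $u=u^l$ and $\delta=2/l^\alpha$. For $u'\in\operatorname{dom}\phi^*$ and $\theta\in(0,1]$,*

$$\Lambda(x,u')-\Lambda(x,u)\le\frac\delta\theta+\frac\theta2\|B^\top(u'-u)\|^2.\tag{10}$$

*Moreover, $h(x)-\Lambda(x,u)\le6/l$.*

*Proof.* By (4) and the convexity of $\phi^*$,

$$-\delta\le\Psi_z(u+\theta(u'-u))-\Psi_z(u)\le\theta\big(\Lambda(x,u)-\Lambda(x,u')\big)+\tfrac{\theta^2}2\|B^\top(u'-u)\|^2,$$

which is (10). If $\alpha=2$ or $l=1$, the second claim follows with $\theta=1/l$.

Otherwise let $j=\lfloor l/2\rfloor$. The basic iteration is nonexpansive, so its step lengths are nonincreasing. Each step decreases $\Psi_z$ by at least half its squared length. By (4), $(l-j)\|u^l-u^{l-1}\|^2\le1/j$, so $\|u^l-u^{l-1}\|\le3/l$. Finally,

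$$Bx+(I-BB^\top)(u^{l-1}-u^l)\in\partial\phi^*(u^l),$$

which gives $\Lambda(x,u')-\Lambda(x,u)\le2\|u^l-u^{l-1}\|$. ∎

**Lemma 2.** *Let $N=\sum_il_i$.*

- *(a) $\mathcal E_{\rm best}\ge1/(4k)$ for the basic outer loop, and $\mathcal E_{\rm best}\ge1/(4k^2)$ for the accelerated one.*
- *(b) $\mathcal E_{\rm best}\ge cN^{-\alpha/(\alpha+1)}$ for the basic outer loop.*
- *(c) $\mathcal E_{\rm last}\ge c/l_k$, and $\mathcal E_{\rm best}\ge c/l$ for a constant strategy.*

*Proof.* Take $n=m=1$, $\phi=|\cdot|$ and $B=a\in(0,1]$. Then $\operatorname{prox}_{\phi^*}$ clips to $[-1,1]$, and $|\tilde u^j|\le3$. If $S_la(|z|+3a)\le1$, formula (8) shows inductively that no clipping occurs. In all cases,

$$|u^l|\le\min\{1,\ S_l\,a(|z|+3a)\}.$$

(a) Let $g=0$, $x_0=1$ and $a=1/(2S_k)$, with $S_k$ computed for the outer rule. Since $|x_i-y_{i-1}|\le a$, formula (8) gives $x_i\ge\frac12$ for $i\le k$. The error is at least $a/2$.

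(b) Use the same instance with $a=(10N)^{-\alpha/(\alpha+1)}$. As long as $|x_{i-1}|\le\frac32$,

$$|x_i-x_{i-1}|\le a\min\{1,5al_i^\alpha\}\le5a^{1+1/\alpha}l_i.$$

These bounds sum to $\frac12$, so again every error is at least $a/2$.

(c) Let $l=l_k$. In both examples below, $z_i$ does not depend on $i$, so it suffices to consider one inner loop.

First take $g(x)=\frac12(x-a)^2$ with $a^2=1/(8S_l)$. Then $z_i=a$, $x^*=0$ and $|u^l|\le\frac12$. Hence $x_k\ge a/2$, and the error is $\frac12x_k^2\ge1/(64S_l)$. This settles the cases $\alpha=1$ and $l<30$.

For $\alpha=2$ and $l\ge30$, take $g(x)=\frac12x^2$, $Bx=(x,0)$ and $b=1/(4S_l)$. Let $\phi^*(w,v)=-bv$ on

$$D=\{|w|\le\tfrac12,\ |v|\le\tfrac12,\ v-w\le bS_{l-1}\},$$

and $\phi^*=+\infty$ elsewhere. Then $z_i=0$ and $u^j=(0,bS_j)$ for $j<l$. The last step projects $(0,bS_l)$ onto $D$, which gives $x_k=-b(S_l-S_{l-1})/2=-b(l+2)/8$. We have $f^*\le h(0)\le b/2$. Testing with $(-\frac12,-\frac12)\in D$ gives $h(x_k)\ge b(l+2)/16-b/2$. The error is thus at least $b(l+2)/32\ge c/l$. ∎

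### Proof of Proposition 3

Let $u_i$ be the final dual iterate of the $i$-th inner loop, and let $\delta_i=2/l_i^\alpha$.

**Basic out.** The quadratic

$$Q_i(w)=g(x_{i-1})+\langle\nabla g(x_{i-1}),w-x_{i-1}\rangle+\tfrac12\|w-x_{i-1}\|^2+\Lambda(w,u_i)$$

is minimized at $x_i$. Let $m_i$ be the minimum of the same expression with $h(w)$ in place of $\Lambda(w,u_i)$, attained at $p_i$. Strong duality and (4) give $m_i-\delta_i\le Q_i(x_i)\le m_i$. Hence, for all $w$,

$$m_i-\delta_i+\tfrac12\|w-x_i\|^2\le Q_i(w)\le f(w)+\tfrac12\|w-x_{i-1}\|^2.\tag{11}$$

Since $Q_i(p_i)\le m_i$, we get $\frac12\|p_i-x_i\|^2\le\delta_i$. Smoothness and Lemma 1 give $f(p_i)\le m_i$ and $f(x_i)\le m_i+6/l_i$.

Let $\bar m_j$ be the mean of $m_j,\dots,m_k$. Summing (11) with $w=x^*$ yields

$$\bar m_1-f^*\le\frac1{2k}+\frac1k\sum_i\delta_i.\tag{12}$$

Summing over $i>j$ with $w=p_j$ yields $\sum_{i>j}(m_i-m_j)\le\sum_{i\ge j}\delta_i$, that is,

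$$\bar m_{j+1}-\bar m_j\le\frac{1}{(k-j)(k-j+1)}\sum_{i\ge j}\delta_i.$$

Adding these inequalities to (12) gives $m_k-f^*\le\frac1{2k}+\sum_{i<k}\frac{\delta_i}{k-i}+\delta_k$, and the claim follows.

**Accelerated out.** Put $t_i=\frac{i+1}2$ and $w_i=t_i(t_i-1)=t_{i-1}^2-\frac14$. Let $L_i=g+\Lambda(\cdot,u_i)\le f$, and define

$$F_i=L_i(x_i)-f^*,\qquad d_i=x_i-x_{i-1},\qquad s_i=B^\top u_i,$$

$$G_i=\nabla L_i(y_{i-1})=y_{i-1}-x_i,\qquad r_i=\nabla L_i(x_i),$$

$$a_i=\nabla g(y_{i-1})-\nabla g(x_{i-1}),\qquad b_i=\nabla g(x_i)-\nabla g(x_{i-1}).$$

Then $G_i=r_i+a_i-b_i$ and $s_i-s_{i-1}=r_i-r_{i-1}-b_i$. The points $v_0=x_0$ and $v_i=x_{i-1}+t_id_i$ satisfy $v_i=v_{i-1}-t_iG_i$ and $v_{i-1}=t_iy_{i-1}-(t_i-1)x_{i-1}$. With all indices at most $k$, set

$$V=\max_{i\ge0}\|v_i-x^*\|,\qquad \Delta=\sum_{i\ge1}t_i^2\delta_i,\qquad \Sigma_r=\sum_{i\ge1}t_i^2\|r_i\|^2,$$

$$\Sigma_a=\sum_{i\ge2}w_i\|a_i\|^2,\qquad \Sigma_b=\sum_{i\ge2}w_i\|b_i\|^2,\qquad \Sigma_s=\sum_{i\ge2}w_i\|s_i-s_{i-1}\|^2.$$

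Fix $\theta\in(0,\frac1{12}]$. The constants below do not depend on $\theta$.

*Step 1: the energy inequality.* Since $L_i$ is convex with 1-Lipschitz gradient,

$$\begin{aligned}L_i(y_{i-1})&\ge L_i(x_i)+\tfrac12\|G_i\|^2+\tfrac12\|r_i\|^2,\\ L_i(x_{i-1})&\ge L_i(y_{i-1})+\langle G_i,x_{i-1}-y_{i-1}\rangle+\tfrac12\|a_i\|^2,\\ f^*&\ge L_i(y_{i-1})+\langle G_i,x^*-y_{i-1}\rangle.\end{aligned}$$

Adding these with weights $t_i^2$, $w_i$ and $t_i$ gives

$$t_i^2F_i+\tfrac{t_i^2}2\|r_i\|^2+\tfrac{w_i}2\|a_i\|^2+\tfrac12\|v_i-x^*\|^2\le w_i\big(L_i(x_{i-1})-f^*\big)+\tfrac12\|v_{i-1}-x^*\|^2.\tag{13}$$

For $i\ge2$, inequality (10) gives $L_i(x_{i-1})-f^*\le F_{i-1}+\delta_{i-1}/\theta+\frac\theta2\|s_i-s_{i-1}\|^2$. Since $w_1=0$, summing up to any $j\le k$ gives

$$t_j^2F_j+\tfrac14\sum_{i<j}F_i+\tfrac12\sum_{i\le j}\big(t_i^2\|r_i\|^2+w_i\|a_i\|^2\big)+\tfrac12\|v_j-x^*\|^2\le\tfrac12+\frac\Delta\theta+\frac\theta2\Sigma_s.\tag{14}$$

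The $F_i$ may be negative, so we bound them below. Choose $u^*\in\partial\phi(Bx^*)$ with $\nabla g(x^*)+B^\top u^*=0$. The function $L^*=g+\Lambda(\cdot,u^*)$ has minimum $f^*$, so $L^*(x_i)\ge f^*+\frac12\|\nabla L^*(x_i)\|^2$. Since $B^\top(u^*-u_i)=\nabla L^*(x_i)-r_i$, inequality (10) gives

$$F_i\ge-\delta_i/\theta-\theta\|r_i\|^2.\tag{15}$$

With $Y=V^2+\Sigma_r+\Sigma_a$, inequalities (14) and (15) imply

$$Y\le C(1+\Delta/\theta)+C\theta(Y+\Sigma_s).\tag{16}$$

*Step 2: bounding $\Sigma_s$.* Cocoercivity of $\nabla g$ gives $\|b_i\|^2\le\langle b_i,d_i\rangle$. Applying (10) at both $x_{i-1}$ and $x_i$ bounds $-\langle s_i-s_{i-1},d_i\rangle$, and we obtain

$$\|b_i\|^2\le\langle r_i-r_{i-1},d_i\rangle+(\delta_{i-1}+\delta_i)/\theta+\theta\|s_i-s_{i-1}\|^2.$$

We sum by parts, using $d_{i+1}=\beta_id_i-G_{i+1}$ and $w_i-w_{i+1}\beta_i=(t_i-1)/2$:

$$\sum_{i=2}^kw_i\langle r_i-r_{i-1},d_i\rangle=w_k\langle r_k,d_k\rangle+\sum_{i<k}\Big\langle r_i,\ \tfrac{t_i-1}2d_i+w_{i+1}G_{i+1}\Big\rangle.$$

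Each $x_i$ is a convex combination of $v_0,\dots,v_i$, so $t_i\|d_i\|\le2V$. By Cauchy–Schwarz and $\sum t_i^{-2}\le4$, the right side is at most

$$4V\sqrt{\Sigma_r}+\sqrt{\Sigma_r}\big(\sqrt{\Sigma_r}+\sqrt{\Sigma_a}+\sqrt{\Sigma_b}\big)\le CY+\tfrac12\Sigma_b.$$

Thus $\Sigma_b\le CY+4\Delta/\theta+2\theta\Sigma_s$. Together with $\Sigma_s\le6\Sigma_r+3\Sigma_b$, this gives $\Sigma_s\le C(Y+\Delta/\theta)$.

*Conclusion.* Insert this bound in (16) and take $\theta$ to be a small absolute constant. Then $Y+\Sigma_s\le C(1+\Delta)$. By (14) and (15), $t_k^2F_k\le C(1+\Delta)$. Lemma 1 gives $f(x_k)-f^*\le F_k+6/l_k$. ∎

### Proof of Proposition 4

In this proof, $\beta_j$, $W_{l,j}$ and $S_l$ refer to the inner rule, and constants may depend on $e$.

**Step 1: a scalar problem.** For $\xi$ in the closed unit disc of $\mathbb R^2\cong\mathbb C$ and $v\in[0,1]$, put

$$b=q(61+\xi_1),\qquad a=q(2+\xi_2),\qquad U(\xi,v)=b(1-v)-\tfrac a2(1-v^2).$$

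Then $a/b\le\frac1{20}$, $U\ge0$ and $U(\xi,1)=0$. Consider the proximal iteration with momentum for $U(\xi,\cdot)$ on $[0,1]$, started at $v^0=0$:

$$v^j=\min\Big\{1,\ \frac{\tilde v^{j-1}+b}{1+a}\Big\}.$$

By induction $v^j$ is nondecreasing in $j$, which is why the constraint $v\ge0$ is never active. Each $v^j$ is a Lipschitz function of $\xi$. The differential of $U$ in $\xi$, evaluated at $v=v^l(\xi)$, is the form

$$\Omega_l=(1-v^l)\,db-\tfrac12\big(1-(v^l)^2\big)\,da.$$

Let $\mathcal F_l(r)$ be its counterclockwise integral over $|\xi|=r$. Clearly $|\mathcal F_l|\le Cq$. We claim that, for $0\le r\le r'\le1$,

$$\mathcal F_l(r')-\mathcal F_l(r)\ge\begin{cases}0&\text{for all }l,\\ cq\,(r'^2-r^2)&\text{for }l_0\le l\le2l_0.\end{cases}\tag{17}$$

By Green's theorem, the difference is the integral over the annulus of the density $q^2(v^l\partial_bv^l+\partial_av^l)$. This density vanishes almost everywhere on $\{v^l=1\}$.

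On $\{v^l<1\}$ no clipping has occurred. There $v^j=b\,\sigma_j(a)$ for $j\le l$, where $\sigma_0=0$ and $\sigma_j-\tilde\sigma_{j-1}=1-a\sigma_j$. The density equals $q^2b(\sigma_l^2+\sigma_l')$. It is zero for $l=1$, since $\sigma_1=1/(1+a)$.

Let $l\ge2$. We first show that

$$\sum_jW_{l,j}S_j\le\tfrac34S_l^2.\tag{18}$$

The sequence $X_j=S_j^2$ satisfies $X_j-\tilde X_{j-1}\ge S_j+S_{j-1}$, because $S_j-\tilde S_{j-1}=1$ and $S_j$ increases. Also $W_{l,1}=S_1=1$, and $S_{j-1}\ge S_j/2$ for $j\ge2$. With $\Sigma=\sum_{j\ge2}W_{l,j}S_j\ge2$, formula (8) gives $S_l^2\ge1+\frac32\Sigma\ge\frac43(1+\Sigma)$, which is (18).

On $\{v^l<1\}$ we have $0\le a\sigma_j\le\frac1{20}$ and $\sigma_j=\sum_iW_{j,i}(1-a\sigma_i)$. Hence $\frac{19}{20}S_j\le\sigma_j\le S_j$ and $aS_l\le\frac1{19}$. Differentiating in $a$, and using $W_{j,i}\le W_{l,i}$ and (18), gives

$$\max_{j\le l}|\sigma_j'|\le\tfrac34S_l^2+\tfrac1{19}\max_{j\le l}|\sigma_j'|.$$

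Therefore

$$\sigma_l^2+\sigma_l'\ge\Big(\frac{361}{400}-\frac{19}{24}\Big)S_l^2\ge\frac{S_l^2}{10},$$

and the density is nonnegative. If $l_0\le l\le2l_0$, then $bS_l<1$, so no clipping occurs anywhere on the disc. The density is then at least $6q(qS_l)^2\ge cq$. This proves (17).

**Step 2: averaging.** Let $\chi_\nu=\arccos e_\nu$ for $1\le\nu\le n$, and let $r(\varphi)=(2+\cos\varphi)/3$. For an index $\iota=(\nu,\varphi,\varphi')$, where $\varphi$ and $\varphi'$ are angles, define

$$\xi_\iota(z)=r\big(\varphi+\chi_\nu(z)\big)\exp\big(\mathrm i(\varphi'+z_\nu\cos\varphi)\big).$$

These maps have uniformly bounded first and second derivatives. Write $\Omega_l=A\,dr+A'\,d\vartheta$ in polar coordinates, and let $\bar A(r)$ be the angular mean of $A$. The mean over $\varphi'$ of the pullback $\xi_\iota^*\Omega_l$ is

$$\bar A\big(r(\varphi+\chi_\nu)\big)\,r'(\varphi+\chi_\nu)\,d\chi_\nu+\frac1{2\pi}\mathcal F_l\big(r(\varphi+\chi_\nu)\big)\cos\varphi\;dz_\nu.$$

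Now average over $\varphi$. The first term is the derivative of a periodic function of $\varphi$, so it vanishes. In the second term, shift $\varphi$ by $\chi_\nu$ and use that $r$ is even. The mean over both angles is

$$\hat\gamma_l\,e_\nu(z)\,dz_\nu,\qquad\text{where }\ \hat\gamma_l=\frac1{4\pi^2}\int_0^{2\pi}\mathcal F_l(r(\varphi))\cos\varphi\,d\varphi.\tag{19}$$

Pairing $\varphi$ with $\pi-\varphi$ and applying (17) shows that $0\le\hat\gamma_l\le Cq$ for all $l$, and $\hat\gamma_l\ge cq$ for $l_0\le l\le2l_0$.

**Step 3: building $\phi$.** Restrict both angles to a uniform grid of $M$ points, so that there are $nM^2$ indices. For a small constant $\mu_0\le\frac12$, let $\mu=\mu_0/(nM^2)$ and $\mathcal V=[0,\sqrt\mu]^{nM^2}$. On $\mathbb R^n\times\mathcal V$, define

$$P(z,v)=\mu\sum_\iota U\big(\xi_\iota(z/s),\,v_\iota/\sqrt\mu\big),\qquad \Phi(z,v)=\frac{\|z\|^2}{2(1+\omega^2)}+P(z,v).$$

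Since $q/s^2=\omega^2$, we have $\|\nabla_zP\|\le C\mu_0$ and $\|\nabla^2_{zz}P\|\le C\mu_0\omega^2$. The second derivative of $P$ in a direction $(\dot z,\dot v)$ is at least

$$\sum_\iota\Big(q\dot v_\iota^2-C\sqrt\mu\,\frac qs\,\|\dot z\||\dot v_\iota|-C\mu\omega^2\|\dot z\|^2\Big)\ge-C\mu_0\omega^2\|\dot z\|^2.$$

Choose $\mu_0$ so that $C\mu_0\le\frac15$ in these three bounds. Then $\Phi$ is jointly convex, and $\nabla^2_{zz}\Phi\preceq(1-\omega^2/4)I$. Define

$$\psi(w,v)=\sup_x\big\{\Phi(w+x,v)-\tfrac12\|x\|^2\big\}\qquad\text{for }\|w\|^2\le\tfrac12,\ v\in\mathcal V,$$

and $\psi=+\infty$ elsewhere. The maximand is strongly concave in $x$ and convex in $(w,v)$. So $\psi$ is proper, closed and convex, and its domain lies in the unit ball. Set $\phi=\psi^*$ and $Bx=(x,0)$.

The function $P$ is nonnegative and vanishes when all $v_\iota=\sqrt\mu$. Hence $\min_v\psi(w,v)=\|w\|^2/(2\omega^2)$, and

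$$h(x)=\max_{\|w\|^2\le1/2}\Big\{\langle x,w\rangle-\frac{\|w\|^2}{2\omega^2}\Big\}.$$

This proves the first claim.

**Step 4: running the inner loop.** With $u=(w,v)$, iteration (3) reads $u^j=\operatorname{prox}_\psi(z,\tilde v^{j-1})$. By the definition of $\psi$,

$$\psi(w,v)+\tfrac12\|w-z\|^2\ge\Phi(z,v),$$

with equality at $w=z-\nabla_z\Phi(z,v)$, provided this $w$ is feasible. It is feasible when $\omega^2\|z\|\le\frac12$, because then $\|w\|\le\frac12+\frac15<1/\sqrt2$.

Consequently $v^j=\operatorname{prox}_{\Phi(z,\cdot)}(\tilde v^{j-1})$ on $\mathcal V$, and each coordinate $v_\iota^j/\sqrt\mu$ follows the iteration of Step 1 with $\xi=\xi_\iota(z/s)$. Identifying forms with vectors,

$$T_l(z)=\nabla_z\Phi(z,v^l)=\frac z{1+\omega^2}+\frac\mu s\sum_\iota(\xi_\iota^*\Omega_l)(z/s).$$

The last term is a Riemann sum of a function that is continuous in $z$ and in the angles. By (19), it converges uniformly on the ball to $\frac{\mu_0\hat\gamma_l}{ns}e(z/s)$ as $M\to\infty$. This is (7) with $\gamma_l=(1+\omega^2)\mu_0\hat\gamma_l/(nq)$, which is at most 1 when $\mu_0$ is small enough. ∎

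### Proof of Proposition 5

Here $\beta_i$ and $W_{j,i}$ refer to the accelerated outer rule, and $K$ is large. Let $K_1=\lceil K/2\rceil$ and $\bar l=8N/K$. At most $K/8$ indices $i\le K$ have $l_i>\bar l$. Among the indices in $(K_1,K]$, therefore, either at least $K/8$ have $l_i=1$, or at least $K/8$ have $2\le l_i\le\bar l$.

**Case 1: at least $K/8$ of them have $l_i=1$.** Take $\phi=|\cdot|$, $B=a=1/(6K)$, $g(x)=-(1-\eta)ax$ and $x_0=x^*=0$, where $\eta\in(0,1)$.

We always have $-\eta a\le x_i-y_{i-1}\le2a$. By (8), $|z_i|\le9aK^2$ for $i\le2K$. When $l_i=1$, the dual output has modulus at most $a|z_i|\le\frac14$, so $x_i-y_{i-1}\ge a/2-\eta a$.

By (9), $W_{j,i}\ge c(K-i+1)$ for $K_1<i\le K\le j$. Formula (8) then gives $x_j\ge(c-4\eta)aK^2$ for $K\le j\le2K$. For a small constant $\eta$, the error $\eta ax_j$ is bounded below by a positive constant.

**Case 2: at least $K/8$ of them have $2\le l_i\le\bar l$.** Split $[2,\bar l]$ into dyadic ranges, numbered $t=1,2,\dots$ from the top. Since $\sum t^{-2}<2$, some range $[l_0,2l_0]$ contains $l_i$ for at least $pK$ of these indices, where

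$$p=\frac1{16t^2},\qquad 2\le l_0\le2^{1-t}\,\bar l.$$

Because $\bar l\le8K^3$, we have $p\ge(\ln K)^{-3}$. We will obtain the error $cp^{12}K/l_0^\alpha$. This suffices, since $\inf_t2^tt^{-24}>0$.

Apply Proposition 4 in $\mathbb R^2\cong\mathbb C$, with

$$e(z)=\frac{\mathrm iz}{2\sqrt{1+|z|^2}},\qquad \omega^2=\frac\varepsilon K,$$

where the constant $\varepsilon\le\frac12$ is fixed in Step 2. Take $g=0$ and the starting point $\sqrt q$. We first study the limit map (7), with lengths measured in units of $s$. The outer loop becomes

$$(1+\omega^2)x_{i+1}=(1+\mathrm i\tau_i)y_i,\qquad\tau_i=\frac{\omega^2\gamma_{l_{i+1}}}{2\sqrt{1+|y_i|^2}},\qquad x_0=\omega.$$

Note that $0\le\tau_i\le\omega^2$ and $\tau_i|y_i|\le\omega^2$.

*Step 1: energy and angular momentum.* Let $d_0=0$, $d_i=x_i-x_{i-1}$ and $\nu_i=1-\beta_i$. Define

$$E_i=|d_i|^2+\omega^2|x_i|^2,\qquad J_i=\operatorname{Im}(\bar x_id_i),\qquad P_i=\langle x_i,d_i\rangle.$$

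Both $|J_i|$ and $|P_i|$ are at most $E_i/(2\omega)$, and $|y_i|\le2\sqrt{E_i}/\omega$. The recurrence can be written as

$$d_{i+1}+\omega^2x_{i+1}=\beta_id_i+\mathrm i\tau_iy_i,\qquad x_{i+1}-d_{i+1}=x_i.$$

Expanding gives $(1+\omega^2)E_{i+1}=|\beta_id_i+\mathrm i\tau_iy_i|^2+\omega^2|x_i|^2$, and then

$$(1+\omega^2)E_{i+1}=\beta_i^2|d_i|^2+\omega^2|x_i|^2+2\beta_i\tau_iJ_i+\tau_i^2|y_i|^2,\tag{20}$$

$$(1+\omega^2)J_{i+1}=\beta_iJ_i+\tau_i\langle x_i,y_i\rangle.\tag{21}$$

In particular $\sqrt{E_{i+1}}\le\sqrt{E_i}+\tau_i|y_i|$. Since $E_0=\omega^4$, we obtain, up to time $2K$,

$$E_i\le4,\qquad\sqrt{E_{i+1}}\le(1+2\omega)\sqrt{E_i},\qquad|d_{i+1}-\beta_id_i|\le5\omega\sqrt{E_i}.\tag{22}$$

Also $\langle x_i,y_i\rangle\ge-|d_i|^2/4\ge-E_i$. The negative part of $J$ therefore satisfies

$$J_{i+1}^-\le\beta_iJ_i^-+\omega^2E_i.\tag{23}$$

*Step 2: the motion does not die out.* Let $i_0=\lceil3/\omega\rceil\le K_1$. We show that

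$$E_{i_0}\ge cE_0,\qquad J_i\ge-2E_i,\qquad E_j\ge c(i/j)^3E_i\qquad(i_0\le i\le j\le2K).\tag{24}$$

The constants in this step do not depend on $\varepsilon$.

For $i\le i_0$, (22) gives $E_i\le CE_0$ and $|d_i|\le C\omega i\sqrt{E_0}$, hence $\nu_i|d_i|^2\le C\omega E_0$. By (20),

$$E_{i+1}\ge(1-2\omega)E_i-2\nu_i|d_i|^2.$$

So $E_i\ge E_0/2$ up to time $\lfloor c_0/\omega\rfloor$, for a small constant $c_0$. From then on $\nu_i\le C\omega$, and $E_{i+1}\ge(1-C\omega)E_i$. Thus $E_{i_0}\ge cE_0$, and (23) gives $J_{i_0}^-\le C\omega E_{i_0}$.

For $i\ge i_0$ we have $\nu_i\le\omega$, so $H_i=E_i+\nu_iP_i$ lies in $[\frac12E_i,\frac32E_i]$. From (20), (22) and $P_{i+1}=\langle x_i,d_{i+1}\rangle+|d_{i+1}|^2$,

$$\begin{aligned}E_{i+1}&=\beta_iE_i-\nu_i\big(|d_i|^2-\omega^2|x_i|^2\big)+2\beta_i\tau_iJ_i+O(\omega^2E_i),\\ P_{i+1}&=\beta_iP_i+|d_i|^2-\omega^2|x_i|^2+O(\omega E_i).\end{aligned}$$

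Since $\nu_i-\nu_{i+1}=O(i^{-2})$, these combine into

$$H_{i+1}=\beta_iH_i+2\beta_i\tau_iJ_i+O\Big(\omega^2+\frac1{\omega i^2}\Big)H_i.$$

Let $Z_i=J_i^-/H_i$. Whenever $Z_i\le1$, this identity and (23) give

$$H_{i+1}\ge(1-\zeta_i)\beta_iH_i,\qquad Z_{i+1}\le\frac{Z_i+C\omega^2}{1-\zeta_i},\qquad\zeta_i=C\Big(\omega^2+\frac1{\omega i^2}\Big).$$

Here $\zeta_i\le\frac12$ and $\sum_{i_0\le i\le2K}\zeta_i\le C$. As long as the earlier values of $Z$ are at most 1, we thus have $Z_i\le C(\omega+\varepsilon)$. Fix $\varepsilon$ so small that this is at most 1 for large $K$. By induction $Z_i\le1$ throughout, and (24) follows from (9). In particular,

$$E_j\ge cK^{-5}\qquad(K_1\le j\le2K).$$

*Step 3: few iterates are close to the center.* Let $2\omega\le\eta\le\frac12$, and call $i\in[K_1,K)$ *central* if $\omega|x_i|<\eta\sqrt{E_i}$.

Suppose that $i<j\le i+1/(48\omega)$ are both central. By (22), for $i\le i'\le j$ we have $E_{i'}\le4E_i$ and $|d_{i'}-d_i|\le\frac14\sqrt{E_i}$. Also $|d_i|\ge\frac34\sqrt{E_i}$. Therefore

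$$\tfrac12(j-i)\sqrt{E_i}\le|x_j-x_i|\le3\eta\sqrt{E_i}/\omega,$$

so $j-i\le6\eta/\omega$. Covering $[K_1,K)$ by $O(\omega K)$ such windows shows that at most $C\eta K$ indices are central.

Take $\eta=cp$ with $c$ small. Then at least $pK/2$ indices $i\in[K_1,K)$ are not central and have $\gamma_{l_{i+1}}\ge\gamma_*$. Call them *useful*. At a useful index, $|d_i|\le\omega|x_i|/\eta\le|x_i|/2$, so

$$\tau_i\langle x_i,y_i\rangle\ge c\,\omega^2\min\{|x_i|,|x_i|^2\}.\tag{25}$$

*Step 4: growth.* Let $\Gamma_j$ be the sum of $\tau_i\langle x_i,y_i\rangle$ over the useful indices $i<j$. Unroll (21) from time $K_1$. By (9), all the resulting weights lie in $[c,1]$. Each remaining term $\tau_i\langle x_i,y_i\rangle$ is at least $-\omega^2E_i$. Using (24), we get

$$J_j\ge c\,\Gamma_j-CE_j\qquad(K_1\le j\le2K).\tag{26}$$

Since $J_j\le E_j/(2\omega)$, this gives $E_j\ge c\omega\Gamma_j$. Put $R_j=(\Gamma_j/\omega+K^{-4})^{1/2}$. This sequence is nondecreasing, and $\sqrt{E_j}/\omega\ge cR_j$. At a useful index we thus have $|x_j|\ge cpR_j$, and (25) yields

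$$R_{j+1}^2\ge R_j^2+\lambda\min\{R_j,R_j^2\},\qquad\lambda=c\,\omega p^2\le1.$$

The sequence reaches 1 within $O(\lambda^{-1}\ln K)=O(\sqrt K\ln^7K)$ useful steps, which is fewer than $pK/4$. Each later useful step increases it by at least $\lambda/3$. Hence $R_K\ge c\lambda pK\ge cp^3/\omega$, and $\Gamma_K\ge cp^6/\omega$.

For $K\le j\le2K$, (22) and (26) now give

$$|x_j|\ge J_j/2\ge cp^6/\omega-C\ge cp^6/\omega,$$

where the last step uses $p^6/\omega\to\infty$.

*Back to the original problem.* By (22), both $\omega^2s|y_i|$ and $\omega^2s|x_i|$ are at most $4\sqrt q\le\frac14$. The limit trajectory therefore stays in the interior of the ball on which (7) holds. By uniform convergence and continuity, the first $2K$ iterates of the instances of Proposition 4 converge to it. Their errors at times $K\le j\le2K$ converge to

$$\frac{\omega^2s^2}2|x_j|^2=\frac q2|x_j|^2\ge c\,p^{12}\frac K{l_0^\alpha}.$$

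An instance far enough along the sequence proves the claim. If no $l_i$ equals 1, Case 2 always applies. ∎

### Proof of Proposition 2

For the basic outer loop, (12) and $f(x_i)\le m_i+6/l$ give $\mathcal E_{\rm best}\le\frac1{2k}+\frac8l$. Lemma 2(a) and (c) give the lower bound.

Consider the accelerated outer loop with $l\ge2$. The upper bound is Proposition 3. Lemma 2 gives the lower bounds $c/k^2$ and $c/l$. If $k\ge K_0$ and $l\le k^3$, extend the constant strategy to length $2k$. Proposition 5 with $K=k$ and $N=kl$ then gives $ck/l^\alpha$. In the remaining cases, $k/l^\alpha\le C/k^2$.

Finally let $l=1$. The point $u^1$ minimizes $\Psi_z(u)+\frac12(\|u\|^2-\|B^\top u\|^2)$. Hence $T_1$ is exactly the proximity operator of

$$\hat h(x)=\sup_u\big\{\Lambda(x,u)-\tfrac12(\|u\|^2-\|B^\top u\|^2)\big\},\qquad h-\tfrac12\le\hat h\le h.$$

Inequality (13) holds for this modified $\Lambda$, and $u_i$ now attains the supremum at $x_i$. With $\hat F_i=g(x_i)+\hat h(x_i)-f^*\ge-\frac12$, summing gives $t_k^2\hat F_k+\frac14\sum_{i<k}\hat F_i\le\frac12$. Thus $\hat F_k\le\frac12$ and $\mathcal E_{\rm last}\le1$. Lemma 2(c) gives the lower bound. ∎

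### Proof of Proposition 1

Let $N=\sum_il_i$.

**Upper bounds.** Insert (6) in Proposition 3. The basic outer loop has error $O(1/k)$ with $N=O(k^{1+1/\alpha})$. The accelerated one has error $O(1/k^2)$ with $N=O(k^{1+3/\alpha})$. These give the stated exponents.

**Lower bounds.** It suffices to treat $\mathcal E_{\rm best}$. Lemma 2(a) forces $k\ge c\rho^{-\kappa_{\rm out}}$. For the basic outer loop, Lemma 2(b) forces $N\ge c\rho^{-1-1/\alpha}$.

For the accelerated outer loop, we combine several instances. Replacing $(g,\phi,x_0)$ by $(\lambda^2g(\cdot/\lambda),\lambda^2\phi(\cdot/\lambda),\lambda x_0)$ multiplies the iterates by $\lambda$ and the errors by $\lambda^2$. A direct sum of instances scaled in this way, with $\sum\lambda^2\le1$, is again an instance. The algorithm acts separately on the summands, and their errors add.

Let $K_*=\max\{K_0,\lceil N^{\alpha/(\alpha+3)}\rceil\}$. Then $k\le N\le K_*^4$ and $K_*(K_*/N)^\alpha\ge K_*^{-2}$. For each $j\ge0$ with $K=2^jK_*\le k$, apply Proposition 5, extending the strategy arbitrarily if necessary. Since $2^j\le K_*^3$, we obtain an instance whose error throughout $[K,2K]$ is at least

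$$c\min\{1,\ 4^jK_*^{-2}\}\ge c\,2^{2j/3}K_*^{-2}.$$

Give this instance the weight $\lambda^2=2^{-2j/3}/6$. Add, with weight $\frac12$, the instance of Lemma 2(a) for the horizon $K_*$. The weights sum to less than 1, and every iterate of the direct sum up to time $k$ has error at least $cK_*^{-2}$. Therefore

$$\mathcal E_{\rm best}\ge cN^{-2\alpha/(\alpha+3)},$$

which forces $N\ge c\rho^{-(\alpha+3)/(2\alpha)}$.

**Constant strategies.** Lemma 2(c) additionally forces $l\ge c/\rho$. The inner exponent is thus at least $\max\{\kappa,1+\kappa_{\rm out}\}=\kappa_{\rm const}$. By Proposition 2, it is attained with $l=k$ for the basic outer loop, and with $l=\max\{k^2,\lceil k^{3/\alpha}\rceil\}$ for the accelerated one. ∎
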